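# A Parametrization of Linear Recurrent Neural Networks with a Globally Weakly Quasi-Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak quasi-convexity of the loss yields convergence rates for gradient-based training of linear recurrent neural networks (RNNs). In the canonical parametrization, it is known to hold where the ratio of the true and learned characteristic polynomials is positive real. We show that a change of coordinates removes this condition. The resulting *spectral parametrization* has the same states, the same number of parameters and the same loss. For every stable true system of order at most that of the network, it makes the loss weakly quasi-convex over the entire set of stable networks. On classes with a prescribed condition number, its constant is within a factor of two of the best that any smooth change of coordinates can achieve at large order. We deduce convergence of a gradient flow from every stable initialization, and a linear rate for mirror descent that depends only on the condition number. All results also hold in discrete time.

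## 1. Introduction

Two parametrizations of the same family of RNNs can lead to very different learning dynamics. For linear RNNs, the modal form has many non-optimal stationary points [9]. For the controller canonical form, Hardt, Ma and Recht [7] prove weak quasi-convexity in discrete time under a positive-real condition, and Datar, Datar, Monfared and Dietrich [4] prove the continuous-time counterpart. Similar conditions appear in system identification [5], and later optimization work such as [6] relies on the result of [7]. To reach general stable systems, [7] adds hidden states. The authors of [4] ask how other parametrizations affect convexity, and suggest studying Riemannian gradient methods.

Some qualitative global results are available. Uniqueness of the minimum of the output-error loss under white input is classical [10], and spurious local minima were recently excluded for the related full-order LQG problem [12]. These statements do not provide a weak quasi-convexity inequality.

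This paper makes three contributions. First, we give coordinates, independent of the true system, in which the stable networks form a convex set and the loss is weakly quasi-convex on all of it. This removes the hypothesis of [4, Theorem 1] without adding states, and it removes the assumptions of real distinct poles and minimality. Second, we bound the constant attainable by any smooth change of coordinates. Third, we derive global convergence rates.

Several ingredients come from earlier work. The squared modulus of a denominator is used as an optimization variable by Byrnes, Gusev and Lindquist [2]. Sou, Megretski and Daniel [11] combine it with the real and imaginary parts of the corresponding numerator to obtain a quasi-convex *relaxation* of $\mathcal H_\infty$ model reduction. Our observation is that the real part alone gives exact coordinates and determines the $\mathcal H_2$ loss. The gradient calculation of [7] then produces a weight that is always positive.

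Sections 2 and 3 state the results, and Appendices A and B prove them. Appendix C shows that the change of coordinates is needed. Appendix D treats discrete time.

## 2. Main Results

Consider the linear RNN
$$\dot x=Ax+bu,\qquad x(0)=0,\qquad y=cx,$$
with $n$ states and scalar input and output. As in [4], the loss relative to a true system $(A_*,b_*,c_*)$ is
$$\mathcal L=\int_0^\infty\big|ce^{At}b-c_*e^{A_*t}b_*\big|^2dt=\|G-G_*\|_2^2 .$$
Here $G$ and $G_*$ are the transfer functions, and $\|\cdot\|_2$ is the $\mathcal H_2$ norm, with inner product $(\cdot,\cdot)_2$. The canonical parameters $\tilde\theta=(\tilde a,\tilde c)$ are the coefficients in
$$G=\frac qp,\qquad p(s)=s^n-\tilde a_ns^{n-1}-\dots-\tilde a_1,\qquad q(s)=\tilde c_ns^{n-1}+\dots+\tilde c_1 .$$
The network is *stable* if $p$ is Hurwitz, meaning that all its roots have negative real part.

**Assumption 1** *The true system is stable and has order at most $n$.*

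We fix any representation $G_*=q_*/p_*$ with $p_*$ monic, Hurwitz and of degree $n$. Common factors are allowed.

Following [7], for $\tau>0$ we call $\mathcal L$ *$\tau$-weakly quasi-convex* ($\tau$-wqc) over $\mathcal S$ with respect to $\theta_*$ if
$$(\theta-\theta_*)^T\nabla\mathcal L(\theta)\ge\tau\big(\mathcal L(\theta)-\mathcal L(\theta_*)\big)\qquad\text{for all }\theta\in\mathcal S .$$
In our setting $\mathcal L(\theta_*)=0$. Theorem 1 of [4] establishes this property in canonical coordinates, on sets where
$$2\,\mathrm{Re}\,\frac{p_*(i\omega)}{p(i\omega)}\ge\tau\qquad\text{for all }\omega\in\mathbb R. \tag{1}$$

To define the new coordinates, substitute $\omega=\tan(\varphi/2)$ and write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f\,d\varphi$. For a stable network, set
$$w(\varphi)=\frac{|p(i\omega)|^2}{\gamma_p\,(1+\omega^2)^n},\qquad v(\varphi)=\frac{\mathrm{Re}\,[q(i\omega)p(-i\omega)]}{\gamma_p\,(1+\omega^2)^{n-1/2}},\qquad R=\frac vw, \tag{2}$$
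where the constant $\gamma_p>0$ is chosen so that $\langle w\rangle=1$.

**Lemma 1 (Spectral parametrization)** *The functions in (2) have unique expansions*
$$w=1+\sqrt2\sum_{k=1}^n\alpha_k\cos k\varphi,\qquad v=\sqrt2\sum_{k=1}^n\beta_k\cos\big((k-\tfrac12)\varphi\big). \tag{3}$$
*The map $\tilde\theta\mapsto\theta=(\alpha,\beta)$ is a diffeomorphism from the stable canonical parameters onto the open convex set*
$$\Theta=\{\theta\in\mathbb R^{2n}: w>0\text{ on }[-\pi,\pi]\}.$$
*In these coordinates, $\mathcal L(\theta)=\langle(R-R_*)^2\rangle$.*

We call $\theta$ the *spectral parameters*. Stars, primes and subscripts on $\theta$ carry over to $w$, $v$ and $R$. The network weights are recovered from $\theta$ by one scalar spectral factorization and one linear solve.

### 2.1. Convexity Analysis

For $0<m<1<M$, define the closed convex set
$$\mathcal S(m,M)=\{\theta: m\le w\le M\},\qquad\text{with condition number }\kappa=M/m .$$
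It does not constrain the numerator, and every stable network belongs to such a set.

**Theorem 2 (Global weak quasi-convexity)** *Under Assumption 1, every $\theta\in\Theta$ satisfies*
$$(\theta-\theta_*)^T\nabla\mathcal L(\theta)=2\Big\langle\frac{w_*}{w}\,(R-R_*)^2\Big\rangle. \tag{4}$$
*Consequently, with respect to $\theta_*$:*

*(a) $\mathcal L$ is $\tau_*$-wqc over all of $\Theta$, where $\tau_*=\dfrac{2\min w_*}{n+1}>0$.*

*(b) If $\theta_*\in\mathcal S(m,M)$, then $\mathcal L$ is $(2/\kappa)$-wqc over $\mathcal S(m,M)$.*

The weight $w_*/w$ is a positive multiple of $|p_*/p|^2$. It replaces $\mathrm{Re}(p_*/p)$ in (1), so the phase of $p_*/p$ no longer matters. In canonical coordinates, statement (a) can fail for every $\tau>0$, even for a minimal true system with real distinct poles (Appendix C).

### 2.2. Comparison with All Other Coordinates

We next ask whether other coordinates give a much better constant. A *reparametrization* is a $C^1$ diffeomorphism $\chi$ from $\Theta$ onto an open subset of $\mathbb R^{2n}$. The canonical form is one example.

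We call $\chi$ *$\tau$-uniform on $\mathcal S$* if, for every true system $\theta_*\in\mathcal S$, the loss $\mathcal L\circ\chi^{-1}$ is $\tau$-wqc over $\chi(\mathcal S)$ with respect to $\chi(\theta_*)$. Let $\tau_n(m,M)$ be the supremum of all $\tau$ for which some reparametrization is $\tau$-uniform on $\mathcal S(m,M)$. The reparametrization may depend on $n$, $m$ and $M$.

**Theorem 3 (Optimality up to a factor of two)** *For all $0<m<1<M$,*
$$\tau_n(m,M)\ge\frac2\kappa\quad\text{for every }n,\qquad\qquad\limsup_{n\to\infty}\tau_n(m,M)\le\frac{4\kappa}{\kappa^2+1}<\frac4\kappa .$$
*Moreover, for every $n\ge1$ and $\tau>0$, no reparametrization is $\tau$-uniform on $\Theta$.*

Thus the constant in Theorem 2(a) must depend on the true system in any coordinates, and the order $1/\kappa$ in Theorem 2(b) is the best possible uniformly in $n$.

## 3. Learning Dynamics

The convergence theorem of [4] requires the initial point to lie in a ball around the optimum on which the loss is weakly quasi-convex. Theorem 2 allows any stable initial point. To keep the trajectory stable without projections, we use a Hessian metric in the sense of [1], generated by
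$$\Psi(\theta)=-\langle\log w\rangle+\tfrac12\|\beta\|^2 .$$
This metric uses no information about the true system.

**Theorem 4 (Convergence from every stable initialization)** *For every $\theta(0)\in\Theta$, the solution of $\dot\theta=-[\nabla^2\Psi(\theta)]^{-1}\nabla\mathcal L(\theta)$ exists in $\Theta$ for all $t\ge0$. For $t>0$ it satisfies*
$$\mathcal L(\theta(t))\le\frac{V(\theta(0))}{\tau_*\,t},\qquad V(\theta)=\Big\langle\frac{w_*}w-1-\log\frac{w_*}w\Big\rangle+\tfrac12\|\beta-\beta_*\|^2 .$$

When bounds on $w_*$ are known, we obtain iterations with explicit step sizes. Define
$$D(\theta',\theta)=\big\langle w'(R'-R)^2\big\rangle=\Big\langle\frac{(v'-w'R)^2}{w'}\Big\rangle,$$
which is convex in $\theta'$.

**Theorem 5 (Rates for gradient and mirror descent)** *Let $\theta_0,\theta_*\in\mathcal S=\mathcal S(m,M)$.*

*(a) Suppose both points lie in the closed convex set $\mathcal C=\{\theta\in\mathcal S:|v|\le\rho w\}$. Euclidean projected gradient descent on $\mathcal C$, with step size $m^2/(2\kappa(1+\rho^2))$, satisfies*
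$$\min_{j<k}\mathcal L(\theta_j)\le\frac{\kappa^2(1+\rho^2)}{m^2}\cdot\frac{\|\theta_0-\theta_*\|^2}{k}.$$

*(b) With $\eta=m^2/M$, the mirror descent iteration*
$$\theta_{k+1}\in\operatorname*{arg\,min}_{\theta\in\mathcal S}\big\{\eta\,\nabla\mathcal L(\theta_k)^T\theta+D(\theta,\theta_k)\big\}$$
*is well defined and satisfies*
$$\mathcal L(\theta_k)\le\kappa\,\big(1-\kappa^{-2}\big)^k\,\mathcal L(\theta_0).$$

Each step in (b) is a convex problem in $2n$ variables that accesses the true system only through the gradient. The rate depends on $\kappa$ alone. In particular, it remains valid at pole-zero cancellations and when the network has more states than the true system.

## 4. Conclusions and Future Work

The positive-real restriction in [4, 7] can be removed by changing coordinates. In spectral coordinates, the loss is weakly quasi-convex on the whole stability region, with a constant that is nearly optimal in the sense of Theorem 3.

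Our results concern the infinite-horizon impulse-response loss with exact gradients. Finite-sample guarantees and colored inputs are not treated. The condition number $\kappa$ can be exponential in $n$. Theorem 3 shows that a change of coordinates cannot avoid the resulting small constant in the worst case, but it does not cover models with redundant parameters. Closing its factor of two also remains open.

## References

[1] F. Alvarez, J. Bolte, and O. Brahic. Hessian Riemannian gradient flows in convex programming. *SIAM Journal on Control and Optimization*, 43(2), 2004.

[2] C. I. Byrnes, S. V. Gusev, and A. Lindquist. From finite covariance windows to modeling filters: A convex optimization approach. *SIAM Review*, 43(4):645–675, 2001.

[3] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3), 1993.

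[4] A. Datar, C. Datar, Z. Monfared, and F. Dietrich. Role of parametrization in learning dynamics of recurrent neural networks. Workshop paper, 2024.

[5] D. Eckhard and A. S. Bazanella. On the global convergence of identification of output error models. In *18th IFAC World Congress*, pages 9058–9063, 2011.

[6] Q. Fu, D. Xu, and A. Wilson. Accelerated stochastic optimization methods under quasar-convexity. arXiv:2305.04736, 2023.

[7] M. Hardt, T. Ma, and B. Recht. Gradient descent learns linear dynamical systems. *Journal of Machine Learning Research*, 19(29):1–44, 2018.

[8] H. Helson and G. Szegő. A problem in prediction theory. *Annali di Matematica Pura ed Applicata*, 51, 1960.

[9] Z. Li, J. Han, W. E, and Q. Li. On the curse of memory in recurrent neural networks: Approximation and optimization analysis. arXiv:2009.07799, 2020.

[10] T. Söderström and P. Stoica. Some properties of the output error method. *Automatica*, 18(1), 1982.

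[11] K. C. Sou, A. Megretski, and L. Daniel. A quasi-convex optimization approach to parameterized model order reduction. *IEEE Transactions on Computer-Aided Design of Integrated Circuits and Systems*, 27(3), 2008.

[12] Y. Zheng and Y. Tang. No spurious local minima in full-order linear quadratic Gaussian control. arXiv:2609.32875, 2026.

## Appendix A. Relationship between the canonical and spectral parametrizations

**Proof (Lemma 1)**

*The loss.* Let $F$ be a real, stable, strictly proper rational function with impulse response $f$. The Fourier transform of $t\mapsto f(|t|)$ is $2\,\mathrm{Re}\,F(i\omega)$. Parseval's relation and $d\omega=\frac12(1+\omega^2)\,d\varphi$ give
$$\|F\|_2^2=\frac1\pi\int_{\mathbb R}(\mathrm{Re}\,F(i\omega))^2\,d\omega=\big\langle(1+\omega^2)(\mathrm{Re}\,F(i\omega))^2\big\rangle. \tag{5}$$
By (2), $R=\sqrt{1+\omega^2}\,\mathrm{Re}\,G(i\omega)$. Taking $F=G-G_*$ proves the formula for $\mathcal L$.

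*The expansions.* Put $\zeta=\cos(\varphi/2)=(1+\omega^2)^{-1/2}$. The functions
$$\frac{\omega^{2k}}{(1+\omega^2)^n}=(1-\zeta^2)^k\zeta^{2(n-k)},\qquad0\le k\le n,$$
form a basis of the even polynomials in $\zeta$ of degree at most $2n$. This space is spanned by $1,\cos\varphi,\dots,\cos n\varphi$.

Likewise, the functions $\omega^{2k}/(1+\omega^2)^{n-1/2}$, $0\le k<n$, form a basis of the odd polynomials in $\zeta$ of degree at most $2n-1$. That space is spanned by $\cos((k-\frac12)\varphi)$, $1\le k\le n$.

The numerators in (2) are even polynomials in $\omega$, of degrees $2n$ and at most $2n-2$ respectively. This proves (3). Within each of the two expansions, the basis functions are orthonormal with respect to $\langle\cdot\rangle$. Since $p$ is Hurwitz and $w(\pm\pi)=1/\gamma_p$, we have $\theta\in\Theta$. The set $\Theta$ is open and convex because $w$ is affine in $\theta$ and $[-\pi,\pi]$ is compact.

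*Bijectivity.* Given $\theta\in\Theta$, the function $(1+\omega^2)^nw$ is a positive even polynomial in $\omega$ of degree $2n$, with leading coefficient $w(\pi)$. Write it in the variable $s=i\omega$ and select the $n$ roots in the left half-plane. This gives the unique real monic Hurwitz $p$ with
$$(1+\omega^2)^nw=w(\pi)|p(i\omega)|^2 .$$
The normalization $\langle w\rangle=1$ forces $\gamma_p=1/w(\pi)$. For this $p$, the map $q\mapsto v$ is linear between spaces of dimension $n$. It is injective by (5), hence bijective.

*The derivative.* The map $(p,q)\mapsto(w,v)$ is smooth, and its Jacobian is block triangular with invertible block $q\mapsto v$. Suppose that a variation $\delta p$ of degree less than $n$ gives $\delta w=0$. Differentiating $\log w$ yields
$$2\,\mathrm{Re}\,\frac{\delta p}{p}(i\omega)=\frac{\delta\gamma_p}{\gamma_p}\qquad\text{for all }\omega .$$
Letting $\omega\to\infty$ shows that this constant is zero, and then $\delta p=0$ by (5). The Jacobian is therefore invertible, and the bijection is a diffeomorphism. ∎

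## Appendix B. Proofs of theorems

### B.1. Weak quasi-convexity and convergence

**Proof (Theorem 2)** The functions $v$ and $w$ are affine in $\theta$. Hence the derivative of $R$ at $\theta$ in the direction $\theta'-\theta$ is
$$\frac{(v'-v)w-v(w'-w)}{w^2}=\frac{w'}w(R'-R).$$
Since $w$ is locally bounded away from zero, we may differentiate under the average. For all $\theta,\theta'\in\Theta$, this gives
$$(\theta'-\theta)^T\nabla\mathcal L(\theta)=2\Big\langle\frac{w'}w(R-R_*)(R'-R)\Big\rangle. \tag{6}$$
The choice $\theta'=\theta_*$ proves (4). Part (b) follows from $w_*/w\ge m/M$.

For (a), the Fejér–Riesz theorem gives $w=|\sum_{k=0}^nr_ke^{ik\varphi}|^2$, where $\sum_k|r_k|^2=\langle w\rangle=1$. By Cauchy–Schwarz, $w\le n+1$ for every $\theta\in\Theta$. Thus $2w_*/w\ge\tau_*$ everywhere. ∎

**Proof (Theorem 4)** The Hessian of $\Psi$ is the positive definite form $\langle(\delta w/w)^2\rangle+\|\delta\beta\|^2$. The vector field is therefore smooth on $\Theta$, and $\mathcal L$ is non-increasing along solutions.

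We have $V(\theta)=\Psi(\theta_*)-\Psi(\theta)-\nabla\Psi(\theta)^T(\theta_*-\theta)\ge0$, so $\nabla V(\theta)=\nabla^2\Psi(\theta)(\theta-\theta_*)$. Theorem 2(a) gives
$$\dot V=-(\theta-\theta_*)^T\nabla\mathcal L(\theta)\le-\tau_*\mathcal L(\theta). \tag{7}$$

We claim that each sublevel set of $V$ is a compact subset of $\Theta$. On such a set $\beta$ is bounded, and $\alpha$ is bounded because $0<w\le n+1$. The inequality $x-1-\log x\ge x/2-\log2$ also bounds $\langle w_*/w\rangle$.

At a boundary point of $\Theta$, the trigonometric polynomial $w$ is nonnegative and has a zero, necessarily of order at least two. There $\langle w_*/w\rangle=\infty$. By Fatou's lemma, the sublevel set cannot accumulate at such a point, which proves the claim.

By (7) the solution stays in a compact subset of $\Theta$, so it exists for all $t\ge0$. Finally,
$$\tau_*t\,\mathcal L(\theta(t))\le\tau_*\int_0^t\mathcal L(\theta(t'))\,dt'\le V(\theta(0)).\qquad∎$$

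**Proof (Theorem 5)** (a) Put $e=R-R_*$. The partial derivatives of $\mathcal L$ in $\alpha$ and $\beta$ are the coefficients of $-2eR/w$ and $2e/w$ in the respective orthonormal systems of (3). On $\mathcal C$, Bessel's inequality gives
$$\|\nabla\mathcal L\|^2\le\Gamma\mathcal L,\qquad\Gamma=4(1+\rho^2)/m^2 .$$
We now use the standard argument, as in [7]. The step size equals $\tau/\Gamma$ with $\tau=2/\kappa$. Projection onto $\mathcal C$ does not increase the distance to $\theta_*$, so Theorem 2(b) yields
$$\|\theta_{j+1}-\theta_*\|^2\le\|\theta_j-\theta_*\|^2-\frac{\tau^2}\Gamma\mathcal L(\theta_j).$$
Summing over $j<k$ proves (a).

(b) The set $\mathcal S$ is closed, $\alpha$ is bounded on it, and $D(\theta,\theta_k)$ grows quadratically in $\beta$, uniformly in $\alpha$. Hence a minimizer exists.

Let $H(\theta)=\langle v^2/w\rangle$. The partial derivatives of $v^2/w$ in $w$ and $v$ are $-R^2$ and $2R$. Direct expansion then gives
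$$D(\theta',\theta)=H(\theta')-H(\theta)-\nabla H(\theta)^T(\theta'-\theta).$$
First-order optimality of $\theta_{k+1}$ on the convex set $\mathcal S$ implies
$$\big(\eta\nabla\mathcal L(\theta_k)+\nabla H(\theta_{k+1})-\nabla H(\theta_k)\big)^T(\theta_*-\theta_{k+1})\ge0 .$$
Write $D_k=D(\theta_*,\theta_k)$. The three-point identity [3], which follows by expanding $D$, reads
$$\big(\nabla H(\theta_{k+1})-\nabla H(\theta_k)\big)^T(\theta_*-\theta_{k+1})=D_k-D_{k+1}-D(\theta_{k+1},\theta_k).$$
Put $e=R_k-R_*$ and $\Delta=R_{k+1}-R_k$. Combine the last two displays, and apply (6) at $\theta_k$ with $\theta'=\theta_*$ and with $\theta'=\theta_{k+1}$. This gives
$$D_{k+1}\le D_k-2\eta\Big\langle\frac{w_*}{w_k}e^2\Big\rangle-\Big\langle w_{k+1}\Big(\Delta^2+\frac{2\eta e\Delta}{w_k}\Big)\Big\rangle\le D_k-2\eta\Big\langle\frac{w_*}{w_k}e^2\Big\rangle+\eta^2\Big\langle\frac{w_{k+1}}{w_k^2}e^2\Big\rangle,$$
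where the second step completes the square.

The choice of $\eta$ ensures $\eta w_{k+1}/w_k\le m\le w_*$. Since $D_k=\langle w_*e^2\rangle$ and $w_k\le M$, we obtain
$$D_{k+1}\le D_k-\eta\Big\langle\frac{w_*}{w_k}e^2\Big\rangle\le\Big(1-\frac\eta M\Big)D_k=(1-\kappa^{-2})D_k .$$
The result follows from $m\mathcal L(\theta_k)\le D_k\le M\mathcal L(\theta_k)$. ∎

### B.2. The upper bound for arbitrary coordinates

For a monic Hurwitz $p$ of degree $n$, let $K_p=\{q/p:\deg q<n\}\subset\mathcal H_2$. Given $p_1$ and $p_2$, let $\Pi_j$ be the orthogonal projection onto $K_{p_j}$, and define
$$\sigma(p_1,p_2)=\min\{\|\Pi_1g\|_2: g\in K_{p_2},\ \|g\|_2=1\}.$$
This is the cosine of the largest principal angle between the two spaces. We first show that it limits the constant in every coordinate system, and then construct pairs for which it is small.

**Lemma 6** *Let $\mathcal O$ be an open set of monic Hurwitz polynomials of degree $n$. If a reparametrization $\chi$ is $\tau$-uniform on the set of all networks with $p\in\mathcal O$, then $\tau\le2\sigma(p_1,p_2)$ for all $p_1,p_2\in\mathcal O$.*

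**Proof** By Lemma 1, we may regard $\chi$ as a function of $(p,q)$. Define the $C^1$ map $\Phi$ into $\mathcal H_2$ by $\Phi(\chi(p,q))=q/p$. Put $\xi_j=\chi(p_j,0)$ and $U_j=d\Phi(\xi_j)$. The chain rule gives
$$U_j\,d\chi(p_j,0)(\delta p,\delta q)=\delta q/p_j .$$
Thus $U_j$ has range $K_{p_j}$ and $n$-dimensional kernel $d\chi(p_j,0)(\mathbb R^n\times\{0\})$.

Apply weak quasi-convexity at $\xi_1$, with true system $(p,\varepsilon q)$, where $p\in\mathcal O$. It reads
$$2\varepsilon\big(q/p,\ U_1[\chi(p,\varepsilon q)-\xi_1]\big)_2\ge\tau\varepsilon^2\|q/p\|_2^2. \tag{8}$$
Divide by $|\varepsilon|$ and let $\varepsilon\to0$ from both sides. Since $q$ is arbitrary, $U_1[\chi(p,0)-\xi_1]$ is orthogonal to $K_p$.

No nonzero element of $K_{p_1}$ is orthogonal to $K_p$. Indeed, under the isometry (5), such an element is represented by $v/w_1$ with $v\ne0$. The function $v/w$ represents an element of $K_p$, and their inner product is $\langle v^2/(w_1w)\rangle>0$. Therefore
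$$U_1[\chi(p,0)-\xi_1]=0\qquad\text{for all }p\in\mathcal O. \tag{9}$$
Differentiating (9) at $p_2$ gives $\ker U_2\subset\ker U_1$. The kernels have the same dimension, so they coincide.

Now take $p=p_2$ in (8). By (9), we may replace $\xi_1$ there by $\xi_2$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ gives
$$2(U_2z,U_1z)_2\ge\tau\|U_2z\|_2^2\qquad\text{for }z=d\chi(p_2,0)(0,q).$$
These vectors form a complement of the common kernel, so the inequality holds for every $z\in\mathbb R^{2n}$. Exchanging the two indices, we conclude that
$$2(U_1z,U_2z)_2\ge\tau\max_j\|U_jz\|_2^2\ge\tau\|U_1z\|_2\|U_2z\|_2 .$$
Choose $z$ so that $U_2z$ is a unit vector attaining $\sigma(p_1,p_2)$. Then $U_1z\ne0$, and the left side is at most $2\sigma(p_1,p_2)\|U_1z\|_2$. ∎

The next estimate is of Helson–Szegő type [8]. Let $\mathcal H_+\subset L^2(i\mathbb R)$ be the complex Hardy space of the right half-plane. Its orthogonal complement $\mathcal H_-$ consists of the complex conjugates of its elements.

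**Lemma 7** *For all $f_+\in\mathcal H_+\setminus\{0\}$ and $f_-\in\mathcal H_-$,*
$$\sigma(p_1,p_2)^2\le\frac{\int_{\mathbb R}(w_1/w_2)\,|f_+-f_-|^2\,d\omega}{\int_{\mathbb R}(w_1/w_2)\,|f_+|^2\,d\omega}.$$

**Proof** Complexify the spaces and projections, which does not change operator norms. Let $B_j(s)=p_j(-s)/p_j(s)$, so that $|B_j|=1$ on the imaginary axis. A function in $\mathcal H_+$ is orthogonal to $K_{p_j}$ exactly when it vanishes at the zeros of $B_j$, with multiplicity. Hence $\mathcal H_+\ominus K_{p_j}=B_j\mathcal H_+$.

On the imaginary axis, put $y_\pm=\overline{p_1}f_\pm/p_2$. Since $p_1/p_2$ is bounded and analytic in the right half-plane,
$$y_+=B_1\frac{p_1}{p_2}f_+\in B_1\mathcal H_+,\qquad y_-=B_2\overline{\Big(\frac{p_1}{p_2}\Big)}f_-\in B_2\mathcal H_- .$$
In particular $\Pi_1y_+=0$, and so
$$1-\sigma^2=\|(I-\Pi_1)\Pi_2\|^2=\|\Pi_2(I-\Pi_1)\|^2\ge\frac{\|\Pi_2y_+\|_2^2}{\|y_+\|_2^2}.$$
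This rearranges to $\sigma\|y_+\|_2\le\|(I-\Pi_2)y_+\|_2$.

The vector $(I-\Pi_2)y_+$ is the projection of $y_+$ onto $B_2\mathcal H_+$. Since $y_-$ is orthogonal to that space, the norm of this projection is at most $\|y_+-y_-\|_2$. Finally, $|p_1/p_2|^2$ is a constant multiple of $w_1/w_2$. ∎

**Proof (Theorem 3)** The lower bound is Theorem 2(b).

*Choice of denominators.* Fix $m<m'<1<M'<M$, and put $\lambda=M'/m'$. For a small $\delta>0$, define even step functions $W_1,W_2$ by
$$(W_1,W_2)=(M',m')\ \text{ on }(\tfrac\pi2-\delta,\tfrac\pi2),\qquad(W_1,W_2)=(m',M')\ \text{ on }(\tfrac\pi2,\tfrac\pi2+\delta).$$
On the rest of $[0,\pi]$, let both equal the constant that makes $\langle W_j\rangle=1$. This constant tends to $1$ as $\delta\to0$, so we can fix $\delta$ such that it lies in $[m',M']$.

Let $w_{j,n}$ be the Fejér mean of $W_j$ of degree $n$. It is a cosine polynomial with mean one and values in $[m',M']$, and $w_{j,n}\to W_j$ almost everywhere. By Lemma 1, it corresponds to a polynomial $p_{j,n}$ in the open set $\mathcal O=\{p:m<w<M\}$.

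Put $r=W_1/W_2$. Lemmas 6 and 7, together with dominated convergence, show that for any fixed $f_\pm$ as in Lemma 7,
$$\limsup_{n\to\infty}\frac{\tau_n(m,M)^2}4\le\frac{\int r\,|f_+-f_-|^2\,d\omega}{\int r\,|f_+|^2\,d\omega}. \tag{10}$$
In the variable $x=\omega-1$, the weight $r$ equals $\lambda$ just to the left of zero and $1/\lambda$ just to the right. It lies in $[1/\lambda,\lambda]$ everywhere.

*Choice of test functions.* For $0<\varepsilon<\frac12$, set
$$f_+(s)=\frac{(s-i)^{\varepsilon-1/2}}{1+s-i},\qquad f_-=-it\,\overline{f_+},\qquad t=\frac{1-\lambda^2}{1+\lambda^2},$$
using the principal branch. On the imaginary axis,
$$|f_+|^2=\frac{|x|^{2\varepsilon-1}}{1+x^2},\qquad\frac{f_-}{f_+}=t\,\mathrm{sgn}(x)\,e^{-i\pi\varepsilon\,\mathrm{sgn}(x)}\,\frac{1+ix}{1-ix}.$$
The first expression is integrable and dominates $|f_+|^2$ on every vertical line in the right half-plane. Thus $f_\pm\in\mathcal H_\pm$.

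The probability measure proportional to $|f_+|^2dx$ is symmetric. It concentrates at $x=0$ as $\varepsilon\to0$, because $\int|f_+|^2dx$ diverges while the integral outside any neighborhood of zero stays bounded. Since $r$ and $f_-/f_+$ are bounded, the right side of (10) tends to
$$\frac{\lambda(1+t)^2+\lambda^{-1}(1-t)^2}{\lambda+\lambda^{-1}}=\frac{4\lambda^2}{(1+\lambda^2)^2}.$$
Therefore $\limsup_n\tau_n(m,M)\le4\lambda/(1+\lambda^2)$. Letting $m'\to m$ and $M'\to M$ proves the upper bound.

*No uniform constant on $\Theta$.* Fix $n$, and take $p_1=(s+1)^n$ and $p_2=(s+N)^n$. The function $g=\sqrt{2N}/(s+N)$ is a unit vector in $K_{p_2}$. As $N\to\infty$,
$$(g,F)_2=\sqrt{2N}\,F(N)=O(N^{-1/2}),$$
uniformly over unit vectors $F$ in the fixed finite-dimensional space $K_{p_1}$. Hence $\sigma(p_1,p_2)\to0$, and Lemma 6 excludes every $\tau>0$. ∎

## Appendix C. Counterexample to global weak quasi-convexity in canonical form

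Take the true system
$$G_*(s)=\frac{s}{(s+1)(s+2)(s+3)}=-\frac{1/2}{s+1}+\frac2{s+2}-\frac{3/2}{s+3}.$$
It is minimal with distinct negative real poles, as assumed in [4]. Consider the stable network with $p=(s+10)(s+20)(s+30)$ and $q=0$.

The derivative of $G$ in the direction $\tilde\theta-\tilde\theta_*$ is $-s/p$, and $G-G_*=-G_*$. Using $(F,1/(s+a))_2=F(a)$ for $a>0$, we find
$$(\tilde\theta-\tilde\theta_*)^T\nabla\mathcal L(\tilde\theta)=2\,(s/p,G_*)_2=-\frac1{7161}+\frac8{8448}-\frac9{9867}<0 .$$
By continuity, weak quasi-convexity fails for every $\tau>0$ on an open set of stable canonical parameters. Theorem 2 applies to the same true system and the same networks.

## Appendix D. The discrete-time setting

Let $p$ be monic of degree $n$ with all roots in the open unit disc, and let $\deg q<n$. Write $q(z)/p(z)=\sum_{k\ge1}g_kz^{-k}$. The loss $\mathcal L=\sum_{k\ge1}(g_k-g_{*,k})^2$ is the idealized risk of [7]. Replace (2) by
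$$w=\frac{|p(e^{i\varphi})|^2}{\gamma_p},\qquad v=\frac{\sqrt2\,\mathrm{Re}\,[e^{i\varphi/2}q(e^{i\varphi})p(e^{-i\varphi})]}{\gamma_p},\qquad\gamma_p=\langle|p(e^{i\varphi})|^2\rangle .$$
Expanding the products shows that $w$ and $v$ have the form (3). Moreover,
$$R=\frac vw=\sqrt2\sum_{k\ge1}g_k\cos\big((k-\tfrac12)\varphi\big).$$
Orthonormality gives $\mathcal L=\langle(R-R_*)^2\rangle$. It also shows that, for fixed $p$, the linear map $q\mapsto v$ is injective and hence bijective.

By the Fejér–Riesz theorem, each positive $w$ of the form (3) arises from exactly one such $p$, with roots at zero when $w$ has degree less than $n$. If $\delta w=0$, then $\mathrm{Re}(\delta p/p)$ is constant on the unit circle. Since $\delta p/p$ is analytic outside the open disc and vanishes at infinity, this forces $\delta p=0$. Thus Lemma 1 holds in discrete time.

The domain $\Theta$, and the loss as a function of $(\theta,\theta_*)$, are therefore identical in the two settings. Theorems 2–5 depend only on these two objects, so they hold in discrete time with the same constants. In particular, in spectral coordinates the idealized risk of [7] is globally weakly quasi-convex at the true order for every stable system.
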